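# Sharp Limits of Graphon Approximation for Agreement Equilibria of Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphons are used to predict the opinions that a large network finally holds. For opinion dynamics with saturation, the available guarantees concern a fixed graphon near its bifurcation. They rely on the leading eigenvector, whose error is $O(\Delta^{-1/2})$ at degree scale $\Delta$. This paper determines the accuracy of the prediction when neither the graphon nor the attention is fixed. We consider the tanh model with positive self and influence weights, no bias, and initial opinions that all favor the same option. For piecewise Lipschitz graphons, the final opinions are approximated within $O(\Delta^{-1/3})$ in $L^2$, and their distribution within $O(\Delta^{-4/15})$ in Lévy distance. These bounds hold at every attention value and every $\Delta\ge1$, without connectivity or a spectral gap. A family of three-community graphons shows that both exponents are optimal. For graphons bounded below by a fixed positive constant, the optimal $L^2$ rate is $\Delta^{-1/2}$. Finally, for two arbitrary graphons that differ by $\delta$ in cut norm, the optimal uniform bounds on the two errors are of order $\delta^{3/11}$ and $\delta^{12/55}$.

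## I. INTRODUCTION

Nonlinear opinion dynamics explain how a group leaves a neutral state once its members pay enough attention to each other [1]. The strength of each resulting opinion depends on the whole network, which is seldom known in detail. Xing, Bizyaeva, and Johansson [2] proposed to predict these opinions, and their distribution, from a graphon that generates the network.

For a fixed positive graphon and a degree scale $\Delta$ of at least logarithmic size, they bound the error of the leading eigenvector by $O(\Delta^{-1/2})$. This eigenvector gives the direction in which the agreement equilibrium leaves the origin. It does not give the amplitude of that equilibrium, or its shape at larger attention. Moreover, a weakly attached community can be close to a threshold of its own long after the rest of the network has formed an opinion. This raises the question of which rate holds for the equilibrium itself, over the whole attention range and for any community structure.

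### A. Related Work

The eigenvector bound of [2] follows the analysis of graphon centralities in [3] and depends on a spectral gap. The same paper shows that an $L^2$ error $\varepsilon$ gives a Lévy error of at most $\sqrt\varepsilon$ for the distribution function. Subsequently, Xing, Bizyaeva, Schaub, and Johansson [4] established the pitchfork bifurcation of the continuum model, and approximated its threshold and the emerging equilibria at the level of single nodes. That analysis is spectral and local to the bifurcation.

For general network systems, graphon steady states with an invertible linearization persist on large graphs [5], and the critical coupling of Kuramoto networks is treated in [6]. Sharp mean-field errors for Markov processes on block models over bounded time intervals are given in [7]. For the survival probability of a branching process, which also solves a concave fixed-point equation, continuity in the cut metric is proved in [8]. We are not aware of earlier sharp equilibrium rates that are uniform in both the graphon and the bifurcation parameter.

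Several of our tools are classical. Convergence from positive initial states is a standard property of concave cooperative systems [9]. Our stability inequality is a quantitative variant of the uniqueness arguments of Brezis–Oswald [10] and Díaz–Saá [11]. Regularization by a small external field, and the cube-root response to that field at criticality, come from the mean-field theory of magnets.

### B. Contributions

We study the unbiased tanh model with positive weights, started from positive opinions. The table lists the worst-case errors over all attention values. Each entry is both an upper and a lower bound, up to constants.

| Comparison | Final opinions ($L^2$) | Distribution (Lévy) |
|---|---|---|
| Piecewise Lipschitz graphon and its sample | $\Delta^{-1/3}$ | $\Delta^{-4/15}$ |
| Two graphons differing by $\delta$ in cut norm | $\delta^{3/11}$ | $\delta^{12/55}$ |

In the first row, the worst case is over graphons with a given Lipschitz constant and a given number (at least three) of pieces. The upper bounds need no positivity, no spectral gap, and no logarithmic degree condition (Theorem 1). The same theorem extends the rate $\Delta^{-1/2}$ from the eigenvector to the entire agreement branch when the graphon has a fixed positive lower bound.

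The lower bounds come from three-community graphons that depend on the network size (Theorem 2). If $\Delta\ge\log^{10}N$, where $N$ is the number of agents, they hold up to logarithmic factors under all hypotheses of [2, Theorem 2]. The exponent $1/3$ also occurs for a single disconnected graphon (Proposition 2). The second row describes the effect of an inaccurate graphon model and requires no regularity (Theorem 3).

### C. Outline

Section II defines the model and states the problem. Section III contains the results, and Section IV the examples behind the lower bounds. Section V concludes, and the Appendix gives all proofs.

**Notation.** Let $\mathcal I=[0,1]$ and $\mathcal B_i=((i-1)/N,i/N]$. A vector in $\mathbb R^N$ is identified with the step function on the cells $\mathcal B_i$, and $\|\cdot\|_q$ is the norm of $L^q(\mathcal I)$. The Lebesgue measure of a set $\Omega$ is $|\Omega|$, and its indicator is $\mathbb I_\Omega$. For a random variable $X$, write $[X]_p=(\mathbb E|X|^p)^{1/p}$. We write $x_+=\max\{x,0\}$, and $x\lesssim y$ if $x\le Cy$ for a constant $C$ whose dependence is specified in each proof.

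## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Nonlinear Opinion Dynamics

Let $\mathcal G$ be a simple graph on $N$ agents with adjacency matrix $A$. Given a scaling factor $\kappa_N\in(0,1]$, put $\Delta=N\kappa_N$. The opinions follow

$$\dot x_i=-\bar d x_i+u\tanh\Big(\alpha x_i+\frac{\gamma}{\Delta}\sum_jA_{ij}x_j\Big).\tag{1}$$

Throughout, the damping $\bar d$, attention $u$, self weight $\alpha$, and influence weight $\gamma$ are positive. There is no bias, as in the bifurcation result [2, Proposition 1].

### B. Graphons and Random Graphs

A kernel is a bounded, symmetric, nonnegative measurable function $K$ on $\mathcal I^2$. It acts by $(Kf)(y)=\int K(y,y')f(y')\,dy'$. A graphon is a kernel $W\le1$. The cut norm is $\|U\|_\square=\sup_{S,T}|\int_{S\times T}U|$.

**Definition 1 (Random graph model [2]).** Let $\bar A_{ij}$ be the average of $W$ over $\mathcal B_i\times\mathcal B_j$. In $\mathrm{RG}(W,N,\kappa_N)$, each pair $i\ne j$ is joined independently with probability $\kappa_N\bar A_{ij}$.

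**Assumption 1.** There is a partition of $\mathcal I$ into $k_W$ intervals such that

$$|W(y_1,y_2)-W(y_1',y_2')|\le \mathrm{Lip}_W\,(|y_1-y_1'|+|y_2-y_2'|)$$

on each product of two of these intervals. In addition, $W\ge\varepsilon_W$ for some $\varepsilon_W\ge0$.

In contrast to [2], the value $\varepsilon_W=0$ is allowed.

### C. Problem Formulation

The continuum counterpart of (1) is

$$\partial_t\theta=-\bar d\theta+u\tanh(\alpha\theta+\gamma W\theta),\tag{2}$$

with threshold $u^*=\bar d/(\alpha+\gamma\lambda_{\max}(W))$. Set

$$a=u\alpha/\bar d,\qquad \beta=u\gamma/\bar d,$$

and divide the opinions by $u/\bar d=a/\alpha$. Both systems then take the form

$$\partial_tz=\bar d\,\big(-z+\tanh(az+Kz)\big).\tag{3}$$

For (2), $K=\beta W$. For (1), $K$ is the step kernel with values $\beta A_{ij}/\kappa_N$, which acts on vectors as the matrix $M=\beta A/\Delta$.

**Proposition 1 (Agreement equilibrium).** For every kernel $K$, system (3) has a largest equilibrium $z_K$ with values in $[0,1]$. Every solution whose initial condition is bounded and has positive infimum converges to $z_K$ in $L^2$.

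*Proof:* See Appendix A.

The equilibrium $z_K$ may vanish, for instance below the threshold. Negative initial opinions lead to $-z_K$ by symmetry. Denote by $\theta_{\mathcal G}$ and $\theta_W$ the final opinions $(u/\bar d)z_K$ of (1) and (2). Their distribution functions are $F_{\mathcal G}(y)=|\{\theta_{\mathcal G}\le y\}|$ and $F_W(y)=|\{\theta_W\le y\}|$. As in [2, Theorem 3], we compare them in the Lévy distance

$$d_L(F,F')=\inf\{s>0:\ F'(y-s)-s\le F(y)\le F'(y+s)+s\ \text{ for all }y\}.$$

**Problem.** Find the best bounds on $\|\theta_{\mathcal G}-\theta_W\|_2$ and $d_L(F_{\mathcal G},F_W)$ that hold uniformly over the attention and the graphon. Do the same when the sampled graph is replaced by a second graphon.

Theorems 1 and 2 solve the first part, and Theorem 3 the second.

## III. MAIN RESULTS

### A. Approximation of Equilibria and Their Distributions

Define

$$\rho=\min\{\Delta^{-1/3},(\varepsilon_W\Delta)^{-1/2}\},\tag{4}$$

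where the second term is infinite if $\varepsilon_W=0$.

**Theorem 1 (Uniform approximation).** Suppose that Assumption 1 holds, $\Delta\ge1$, and $\mathcal G\sim\mathrm{RG}(W,N,\kappa_N)$. For every $p\ge1$ there is a constant $C$, depending only on $p,\alpha,\gamma,\mathrm{Lip}_W$, and $k_W$, such that for every $u>0$,

$$\big[\|\theta_{\mathcal G}-\theta_W\|_2\big]_p\le C\rho,\qquad \big[d_L(F_{\mathcal G},F_W)\big]_p\le C\rho^{4/5}.$$

*Proof:* See Appendix B.

For each $u$, the $L^2$ error thus exceeds $Cs\rho$ with probability at most $s^{-p}$. The constant does not deteriorate at $u=u^*$, where the linearization is singular. For fixed $\varepsilon_W>0$, the two rates are $\Delta^{-1/2}$ and $\Delta^{-2/5}$. In comparison, Theorems 2 and 3 of [2] give the Lévy rate $\Delta^{-1/4}$ for the eigenvector.

**Remark 1.** Theorem 1 also applies where the spectral description fails. Take $W\equiv1$ and $\Delta=\log\log N$. Then $\lambda_{\max}(A)$ is governed by the largest degree, and $\lambda_{\max}(A)/\Delta\to\infty$ in probability [12]. The bifurcation threshold of the network therefore tends to zero rather than to $u^*$. Nevertheless, its final opinions are within $O(\Delta^{-1/2})$ of the graphon prediction at each attention value.

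### B. Limits of the Approximation

The next result shows that neither of the exponents $1/3$ and $4/15$ can be increased.

**Theorem 2 (Lower bounds).** Let $u=\bar d/\alpha$. There are $c,\Delta_0>0$, depending only on $\alpha$ and $\gamma$, with the following property. For all $N$ and $\kappa_N$ with $\Delta\ge\Delta_0$, and all real $n\in[1,\Delta^{1/10}]$, there is a graphon with $k_W=3$, $\mathrm{Lip}_W=0$, and $\varepsilon_W=n/\Delta$ such that, with probability at least $4/5$,

$$\|\theta_{\mathcal G}-\theta_W\|_1\ge c\,n^{-1/6}\Delta^{-1/3},\qquad d_L(F_{\mathcal G},F_W)\ge c\,n^{-2/15}\Delta^{-4/15}.$$

*Proof:* See Appendix C.

Since $\|\cdot\|_1\le\|\cdot\|_2$, the choice $n=1$ matches Theorem 1 up to constants, for dense and sparse networks alike.

If $\Delta\ge\log^{10}N$, we may instead take $n=\log N$. The graphon is then positive, its leading eigenvalue is simple, and $\kappa_N=\log N/(\varepsilon_WN)$. These are the hypotheses of [2, Theorem 2]. There is no conflict with that theorem, whose constant depends on $W$. The conclusion is that its hypotheses cannot give a graphon-independent equilibrium bound with exponent above $1/3$.

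Lower bounds also hold for graphons that do not change with $N$.

**Proposition 2 (Fixed graphons).** In each statement, $c>0$ is independent of $N$ and $\kappa_N$.

1. Let $W\equiv1/2$ and fix $u>u^*$. Then $[\|\theta_{\mathcal G}-\theta_W\|_2]_2\ge c\Delta^{-1/2}$ for all large $\Delta$.
2. Fix $s\in(0,1/2)$. Let $W$ be the indicator of $[0,s]^2\cup(s,1]^2$, and let $\kappa_N=1$ and $u=\bar d/(\alpha+\gamma s)$. Along an infinite sequence of $N$, we have $\|\theta_{\mathcal G}-\theta_W\|_1\ge cN^{-1/3}$ with probability tending to one.

*Proof:* See Appendix D.

In the second statement, the leading eigenvalue is simple, and $u/u^*\to1$ as $s\to1/2$. Without positivity, the slow rate can thus appear arbitrarily close to the bifurcation.

### C. Approximation under an Inaccurate Graphon

A graphon is usually known only approximately, and convergence of dense graphs is measured in the cut norm [13]. The following theorem gives the exact cost of such an error.

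**Theorem 3 (Optimal exponents in the cut norm).** There are $C,c>0$, depending only on $\alpha$ and $\gamma$, such that the following statements hold.

1. For all graphons $W,W'$ and all $u>0$, with $\delta=\|W-W'\|_\square$,
$$\|\theta_W-\theta_{W'}\|_2\le C\delta^{3/11},\qquad d_L(F_W,F_{W'})\le C\delta^{12/55}.$$
2. For $u=\bar d/\alpha$ and every sufficiently small $\delta>0$, there are four-block graphons with $\|W-W'\|_\square=\delta$ and
$$\int_{\mathcal I}(\theta_{W'}-\theta_W)\ge c\,\delta^{3/11},\qquad d_L(F_W,F_{W'})\ge c\,\delta^{12/55}.$$

*Proof:* See Appendix E.

Taking $W'$ to be the step graphon of a graph gives a guarantee for every network with $\kappa_N=1$, however it was generated. The second part shows that $3/11$ cannot be improved even for the mean opinion.

## IV. EXAMPLES

This section defines the graphons of Theorems 2 and 3 and explains them informally. Both examples use $u=\bar d/\alpha$. At this attention, self-reinforcement balances damping, and an agent that receives a small input $h$ from its neighbors settles at an opinion of order $h^{1/3}$.

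**Example 1 (Core, periphery, and hubs).** Given a small constant $\lambda$ and $n$ as in Theorem 2, put

$$\varepsilon=n/\Delta,\qquad s=(\lambda/n)^{1/2},\qquad t=(s/\Delta)^{1/3},\qquad \omega=\lambda^2t^{7/5}.$$

Block 1, the core, has measure $\mu_1=\lceil s^2N\rceil/N$. Block 3, the hubs, has measure $\mu_3=\lceil t^{4/5}N\rceil/N$. Block 2, the periphery, has the remaining measure $\mu_2$. Set $W=1$ inside the core, $W=\omega$ between the hubs and the periphery, and $W=\varepsilon$ elsewhere.

A peripheral agent has about $\lambda$ core neighbors on average. The graphon spreads this influence evenly and predicts an opinion of order $\lambda^{1/3}t$. In the sample, most peripheral agents have no core neighbor, and their average opinion is much smaller. The hubs aggregate this deficit and magnify it to order $t^{4/5}$. They also make up a fraction $t^{4/5}$ of the population, which produces the Lévy error.

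**Example 2 (Brokers).** Let $t$ be small. Take a core of measure $1/2$, brokers of measure $t^{8/3}$, hubs of measure $t^{4/5}$, and a periphery consisting of the rest. Let $W=1$ inside the core and between the brokers and the periphery. Let $W=t^{7/5}$ between the hubs and the periphery, and $W=0$ elsewhere. Obtain $W'$ by changing the value between the core and the brokers to $\Lambda t$, where $\Lambda$ is a large constant.

Here $\|W-W'\|_\square=\Lambda t^{11/3}$. The change moves the brokers by order $t^{1/3}$, the periphery by order $t$, and the hubs by order $t^{4/5}$.

## V. CONCLUSIONS

We determined the worst-case accuracy of graphon predictions for the agreement equilibrium of the unbiased cooperative tanh model. The optimal exponents are $1/3$ and $4/15$ for samples of piecewise Lipschitz graphons, and $3/11$ and $12/55$ for perturbations in the cut norm. The results do not cover initial opinions of both signs, bias, or antagonistic interactions. The exact dependence on $\varepsilon_W$ between $1/\Delta$ and a constant, and the best Lévy rate for a fixed positive graphon, are not determined here.

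## APPENDIX

### A. Proof of Proposition 1 and Auxiliary Results

For a constant $h\ge0$, the map $z\mapsto\tanh(az+Kz+h)$ preserves order. Its iterates from the constant $1$ decrease to its largest fixed point $z_K^h$ with values in $[0,1]$. This fixed point dominates every subsolution with values in $[0,1]$, and it increases with $K$ and $h$. It is constant on blocks if $K$ is. As $h\downarrow0$, it decreases to $z_K:=z_K^0$, because the limit is a fixed point that dominates $z_K^0$. Also,

$$\tanh h\le z_K^h\le\tanh(a+\|K\|_\infty+h).$$

Put $g(z)=\operatorname{artanh}z-az=zV(z)$, where $V(z)=1-a+z^2/3+z^4/5+\cdots$. The fixed-point equation reads

$$g(z)=Kz+h.\tag{5}$$

The power series gives

$$V(z)-V(w)\ge(z^2-w^2)/3\quad(0\le w\le z<1),\qquad g'\ge V.\tag{6}$$

On any interval $[0,m]$ with $m<1$, we have $V(z)\le1-a+C_mz^2$ and $0\le g''(z)\le C_mz$.

*Proof of Proposition 1.* The flow of (3) preserves order. The initial condition lies between $sz_K$, for some $s\in(0,1]$, and a constant $L\ge1$. The solution from $L$ decreases to $z_K$. By concavity of $\tanh$ on $[0,\infty)$, the solution from $sz_K$ increases to an equilibrium $w$ with $sz_K\le w\le z_K$. Symmetry of $K$ and (5) give $\int wz_K\,(V(z_K)-V(w))=0$. Hence $w=z_K$ almost everywhere, and dominated convergence finishes the proof. ∎

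Two functions that differ by more than $s$ only on a set of measure at most $s$ have distribution functions within Lévy distance $s$, as in the proof of [2, Theorem 3]. By Markov's inequality, for any measurable $\Omega\subset\mathcal I$ and $q\ge1$,

$$d_L(F_f,F_{f'})\le\|f-f'\|_{L^q(\Omega)}^{q/(q+1)}+|\Omega^c|.\tag{7}$$

We also use Bernstein's inequality [14]. If $X$ has variance $\sigma^2$ and is a sum of independent terms bounded by $B$ in absolute value, then

$$\mathbb P\{|X-\mathbb EX|\ge s\}\le2e^{-cs^2/(\sigma^2+Bs)},\qquad [X-\mathbb EX]_p\le C_p(\sigma+B).\tag{8}$$

For nonnegative terms, this gives $[X]_p\le C_p(\mathbb EX+B)$.

The following lemma takes the place of a spectral gap. Its constants do not depend on the kernel. For $r\ge0$ and $w>0$, define

$$\Gamma(r,w)=\min\{r/w^2,\sqrt{r/w}\}.$$

**Lemma 1 (Stability).** Let $K$ be a kernel on a measurable set $\Omega\subset\mathcal I$, and take all norms over $\Omega$. Suppose that $z,w:\Omega\to(0,1)$ are bounded away from $0$ and $1$, and satisfy $g(z)=Kz+h_1$ and $g(w)=Kw+h_2$ for functions $h_1,h_2$. Then $\xi=z-w$ satisfies

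$$\frac13\int\xi^4\le\int\frac{\xi^3}{z+w}\Big(\frac{h_1}z-\frac{h_2}w\Big).\tag{9}$$

Moreover:

(i) If $h_1,h_2\ge0$, then $\|\xi\|_4^3\le3\|h_1-h_2\|_\infty$.

(ii) If $h_1=h>0$ is constant and $h_2=h+r$, then, for an absolute constant $C$,

$$\|\xi\|_4\le C\big(h^{1/3}+\|\Gamma((|r|-h)_+,w)\|_4\big).$$

*Proof.* Let $\phi=\xi^3/(zw(z+w))$. Writing $z/w=e^{2x}$ gives $\phi=4\sinh^2x\,\tanh x$, so $\phi$ is an increasing function of $z/w$. By symmetry of $K$, with primes denoting evaluation at the second variable,

$$\int\phi\,(wKz-zKw)=-\frac12\iint K\,ww'\,(\phi-\phi')\Big(\frac zw-\frac{z'}{w'}\Big)\le0.$$

Since $wKz-zKw=zw\,(V(z)-V(w)-h_1/z+h_2/w)$, inequality (9) follows from (6).

Suppose that $h_1,h_2\ge0$. Where $z>w$, we have $h_1/z-h_2/w\le(h_1-h_2)/z$, so the right integrand of (9) is at most $|h_1-h_2||\xi|$. The case $w>z$ is symmetric. Hölder's inequality gives (i).

For (ii), write $r=r_1+r_2$ with $|r_1|\le h$ and $|r_2|=(|r|-h)_+$. Apply the preceding pointwise bound to $h$ and $h+r_1\ge0$. With $\Gamma=\Gamma(|r_2|,w)$, the remaining part of the integrand is at most

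$$\frac{|r_2||\xi|^3}{w(z+w)}\le\min\Big\{\frac{|r_2|}{w^2}|\xi|^3,\frac{|r_2|}{w}\xi^2\Big\}\le\Gamma|\xi|^3+\Gamma^2\xi^2.$$

Thus $\|\xi\|_4^4/3\le h\|\xi\|_4+\|\Gamma\|_4\|\xi\|_4^3+\|\Gamma\|_4^2\|\xi\|_4^2$, which gives (ii). ∎

Applying (i) to $z_K^h$ and $z_K^{h'}$ and letting $h'\downarrow0$, we obtain for every kernel

$$\|z_K^h-z_K\|_4\le(3h)^{1/3}.\tag{10}$$

Large attention is covered by a contraction argument.

**Lemma 2 (Saturation).** If $a\ge4$ and $q\ge1$, then any two kernels satisfy

$$\|z_K-z_{K'}\|_q\le8e^{-a}\,\|(1+K1)\,(K-K')z_{K'}\|_q.$$

*Proof.* Write $z=z_K$, $w=z_{K'}$, $\xi=z-w$, $d=K1$, and $f=(K-K')w$. The constant $1/2$ is a subsolution, so $z,w\ge1/2$. Compare both functions with $\tanh(aw+Kw)$, using $\tanh'(x)\le4e^{-2x}$ and $e^{-d}\le(1+d)^{-1}$. This gives

$$|\xi|\le4e^{-a}\big(a|\xi|+(1+d)^{-1}K|\xi|+|f|\big).$$

By Jensen's inequality and symmetry, $(1+d)^{-1}K$ has norm at most one on $L^q((1+d)\,dy)$. Since $4e^{-a}(a+1)\le1/2$, the first two terms can be absorbed in that norm. ∎

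If $\|W-W'\|_\square=\delta$, then $\|(W-W')f\|_1\le2\delta$ whenever $0\le f\le1$. Lemma 2 with $q=1$ therefore gives $\|z_{\beta W}-z_{\beta W'}\|_1\le16e^{-a}\beta(1+\beta)\delta$. The factor $e^{-a}$ absorbs all powers of $\beta=a\gamma/\alpha$ and of the scale $a/\alpha$. Since the two equilibria differ by at most one, (7) yields

$$\|\theta_W-\theta_{W'}\|_2+d_L(F_W,F_{W'})\le C(\alpha,\gamma)\,\delta^{1/2}\qquad(a\ge4).\tag{11}$$

### B. Proof of Theorem 1

Constants may depend on $p,\alpha,\gamma,\mathrm{Lip}_W$, and $k_W$. Every moment estimate below holds for all finite $p\ge1$.

Let $W^{(N)}$ be the step graphon with values $\bar A_{ij}$. The kernel $\beta W^{(N)}$ acts on vectors as $P=\beta\bar A/N$. Put $E_{ij}=M_{ij}-P_{ij}$ for $i\ne j$, and $E_{ii}=0$. The entries with $i<j$ are independent and centered, and

$$|E_{ij}|\le\beta/\Delta,\qquad \operatorname{Var}E_{ij}\le\beta P_{ij}/\Delta.$$

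Let $\Omega$ be the union of the cells $\mathcal B_i$ that lie in a single interval of Assumption 1. Then $|\Omega^c|\le k_W/N$, and $|W-W^{(N)}|\le2\,\mathrm{Lip}_W/N$ on $\Omega^2$. Note that $1/N\le1/\Delta\le\rho^2$.

Suppose first that $a\ge4$. Since $\|W-W^{(N)}\|_\square\lesssim1/N$, (11) compares $W$ with $W^{(N)}$. By (8), we have $[((M-P)z_P)_i]_p\lesssim a\Delta^{-1/2}$ and $[1+(M1)_i]_p\lesssim a$. Lemma 2 with $q=4$ then gives

$$\big[\|\theta_{\mathcal G}-\theta_{W^{(N)}}\|_4\big]_p\lesssim a^3e^{-a}\Delta^{-1/2}\lesssim\rho,$$

and (7) completes this case.

From now on $a\le4$, so that $\beta$ and the scale $a/\alpha$ are bounded. Put $h=\rho^3$. We distinguish two cases:

- Case I: $\varepsilon_W<\Delta^{-1/3}$. Then $\rho=\Delta^{-1/3}$ and $h=1/\Delta$.
- Case II: $\varepsilon_W\ge\Delta^{-1/3}$. Then $\rho^2=1/(\varepsilon_W\Delta)$.

By (7) and (10), it suffices to prove

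$$\|z^h_{\beta W}-z_P^h\|_{L^4(\Omega)}\lesssim\rho,\qquad\big[\|z_M^h-z_P^h\|_4\big]_p\lesssim\rho.\tag{12}$$

**Step 1: Discretization.** In Case II, each of the functions $z=z^h_{\beta W}$ and $z=z_P^h$ satisfies

$$\inf z\ge\varepsilon_W\sup z.\tag{13}$$

Indeed, (5) gives $g(z(y))\ge\varepsilon_W\,g(z(y'))$ for all $y,y'$. If $z(y)\le z(y')$, then $0<V(z(y))\le V(z(y'))$, and hence $z(y)\ge\varepsilon_Wz(y')$.

Apply Lemma 1 on $\Omega$ to $z=z^h_{\beta W}$ and $w=z_P^h$, with the kernel $\beta\min\{W,W^{(N)}\}$. The remaining terms of the two equations are $h_1=h+e_1$ and $h_2=h+e_2$, where

$$0\le e_1\lesssim(\sup z)/N,\qquad0\le e_2\lesssim(\sup w)/N.$$

Part (i) gives $\|z-w\|_{L^4(\Omega)}\lesssim N^{-1/3}$, which suffices in Case I. In Case II, (13) bounds $e_1/z$ and $e_2/w$ by $C\rho^2$. The contribution of $h$ to the right side of (9) is nonpositive, so $\int_\Omega\xi^4\lesssim\rho^2\int_\Omega\xi^2$. This proves the first part of (12).

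**Step 2: Bounds on the averaged equilibrium.** Write

$$\zeta=z_P^h,\quad g_i=g(\zeta_i),\quad V_i=V(\zeta_i),\quad m=\max_i\zeta_i,\quad v=\min_iV_i,\quad f=E\zeta.$$

Then $g_i=V_i\zeta_i=(P\zeta)_i+h$, and $h\lesssim\zeta_i\le m_0$ for a constant $m_0<1$. By (8),

$$[f_i]_p\lesssim\sqrt{mg_i/\Delta}+m/\Delta.\tag{14}$$

The equation at an agent minimizing $\zeta_i$ gives $v\ge\beta\varepsilon_W$. Also $v\ge1-a$, and $\max\{\beta,1-a\}\gtrsim1$. Hence $v\gtrsim\varepsilon_W$.

If $1<a\le4$, these facts already suffice. In that range $V_i\lesssim\zeta_i^2$, so $h\le g_i\lesssim\zeta_i^3$. Thus $\zeta_i^2\gtrsim\Delta^{-2/3}$ in Case I, and $\zeta_i^2\gtrsim\varepsilon_W$ in Case II. Apply Lemma 1(ii) with kernel $M$ and $w=\zeta$. The residual is $r_i=P_{ii}\zeta_i-f_i$, and

$$[r_i]_p/\zeta_i^2\lesssim(\Delta\zeta_i)^{-1/2}+(\Delta\zeta_i^2)^{-1}\lesssim\rho.$$

This proves (12).

Assume henceforth that $a\le1$. Then $\zeta_i^2/3\le V_i\lesssim v+\zeta_i^2$. In particular $V_i^3\ge g_i^2/3\ge h^2/3$, so $v\gtrsim\Delta^{-2/3}$ in Case I. In both cases we obtain

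$$\frac1{\Delta v}\lesssim\rho,\qquad\frac1{\Delta\sqrt v}\lesssim\rho^2.\tag{15}$$

The numbers $n_i=\Delta g_i/m$ satisfy

$$n_i\gtrsim1,\qquad g_i/h\lesssim n_i^5.\tag{16}$$

In Case I, this holds because $n_i\ge g_i/h\ge1$. In Case II, (13) gives $n_i\gtrsim\Delta\varepsilon_W^2\ge\Delta^{1/3}$, while $g_i/h\lesssim\Delta^{3/2}$.

**Step 3: An approximate equilibrium of the sample.** We add to $\zeta$ the linear response of each agent to its own edges. With $m_1=(1+m_0)/2$, define

$$\eta_i=f_i/g'(\zeta_i),\qquad w_i=\min\{\zeta_i+\eta_i,m_1\},\qquad\tau_i=\zeta_i+\eta_i-w_i.$$

By (6), (14), and (16), we have $[\eta_i]_p^2\lesssim m\zeta_i/(\Delta V_i)$. Using first $m/\Delta\lesssim g_i$, and then $\zeta_i\lesssim\sqrt{V_i}$ together with (15), we get

$$[\eta_i]_p\lesssim\min\{\zeta_i,\rho\}.\tag{17}$$

This bound also holds conditionally on all edges at another agent, because those edges enter $f_i$ through one term of size $O(m/\Delta)$.

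If $f_i\ge0$, then $w_i\ge\zeta_i$. If $f_i<0$, then $g'\ge V$ and $f_i\ge h-g_i$ give

$$w_i\ge\zeta_i(1+f_i/g_i)\ge\zeta_ih/g_i>0.$$

By (8), $\mathbb P\{f_i<-g_i/2\}\le2e^{-cn_i}$. Therefore (16) gives

$$\mathbb E(\zeta_i/w_i)^p\le2^p+2(g_i/h)^pe^{-cn_i}\lesssim1.\tag{18}$$

**Step 4: The residual.** Let $r=g(w)-Mw-h$. Since $(M\zeta)_i=g_i-h-P_{ii}\zeta_i+f_i$,

$$r_i=\big(g(w_i)-g_i-f_i\big)+P_{ii}\zeta_i+(M\tau)_i-B_i-R_i,$$

where $(M\eta)_i$ has been split into

$$B_i=\zeta_i\sum_j\frac{M_{ij}E_{ji}}{g'(\zeta_j)},\qquad R_i=\sum_{j,k\ne i}\frac{M_{ij}E_{jk}\zeta_k}{g'(\zeta_j)}.$$

We bound the five terms in turn.

The first is $O((\zeta_i+|\eta_i|)\eta_i^2)$. This is Taylor's formula if $\tau_i=0$. If $\tau_i>0$, the term is $O(1+\eta_i)$ and $\eta_i\ge m_1-m_0$, so the same bound holds. By (17), its $[\cdot]_p$ norm is $O(\rho\zeta_i^2)$.

The second is at most $\beta\zeta_i/N\lesssim\rho^2\zeta_i$.

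For the third, note that $0\le\tau_j\lesssim|\eta_j|^5$. Condition on the edges at $i$ and use (17) to get

$$[(M\tau)_i]_p\lesssim\rho^5[(M1)_i]_p\lesssim\rho^2h\lesssim\rho^2\zeta_i.$$

For the fourth, put $q_i=\sum_jP_{ij}/V_j$. By (8) and (15),

$$[B_i]_p\lesssim\frac{\zeta_i}\Delta\Big[\sum_j\frac{M_{ij}}{V_j}\Big]_p\lesssim\frac{\zeta_i}{\Delta}\Big(q_i+\frac1{\Delta v}\Big)\lesssim\frac{\zeta_iq_i}\Delta+\rho^2\zeta_i.$$

For the fifth, put $b=m/(\Delta^2v)$ and condition on the edges at $i$. Grouped by unordered pairs $\{j,k\}$, $R_i$ is a sum of independent centered terms of size $O(b)$. Since $\sum_kP_{jk}\zeta_k^2\le mV_j\zeta_j$, its conditional variance is at most

$$\frac{2\beta}\Delta\sum_{j,k}\frac{M_{ij}^2P_{jk}\zeta_k^2}{V_j^2}\lesssim\frac m{\Delta^2}\sum_j\frac{M_{ij}\zeta_j}{V_j}\le b\,(M\zeta)_i.$$

Moreover, $[(M\zeta)_i]_p\lesssim g_i+m/\Delta\lesssim g_i$ and $b\lesssim m/\Delta\lesssim g_i$. Hence (8) gives $[R_i]_p^2\lesssim bg_i$. There are three possibilities.

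- If $\zeta_i^2>v$, then $g_i\lesssim\zeta_i^4/\sqrt v$, and (15) gives $[R_i]_p\lesssim\rho\zeta_i^2$.
- If $\zeta_i^2\le v$ in Case II, then $[R_i]_p^2\lesssim m\zeta_i/\Delta^2$, and (13) gives $[R_i]_p\lesssim\rho^2\zeta_i$.
- If $\zeta_i^2\le v$ in Case I, the same bound and $(|R_i|-h)_+\le R_i^2/h$ give $[(|R_i|-h)_+]_p\lesssim\zeta_i/\Delta\le\rho^2\zeta_i$.

Altogether,

$$[(|r_i|-h)_+]_p\lesssim\rho\zeta_i^2+\rho^2\zeta_i+\zeta_iq_i/\Delta.\tag{19}$$

**Step 5: Averaging over agents.** The function $\Gamma(\cdot,\zeta_i)$ is increasing and subadditive. It satisfies $[\Gamma(X,\zeta_i)]_p\le\Gamma([X]_p,\zeta_i)$ for $X\ge0$, and $\Gamma(\cdot,w_i)\le(1+\zeta_i^2/w_i^2)\Gamma(\cdot,\zeta_i)$. Thus (18), (19), and the Cauchy–Schwarz inequality give

$$\big[\Gamma((|r_i|-h)_+,w_i)\big]_p^4\lesssim\rho^4+Q_i,\qquad Q_i=\min\Big\{\frac{q_i^4}{\Delta^4\zeta_i^4},\frac{q_i^2}{\Delta^2}\Big\}.$$

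If $\zeta_i^2\le v$, then $V_i\lesssim v$, and we use the second entry of the minimum. Otherwise $V_i\lesssim\zeta_i^2$, and we use the first entry with $q_i^2/V_i\le\beta^2/v^3$. In either case,

$$Q_i\lesssim\Big(\frac v{\Delta^2}+\frac1{\Delta^4v^3}\Big)\frac{q_i^2}{V_i}.$$

By Cauchy–Schwarz, $q_i^2\le(P\zeta)_i\sum_jP_{ij}/(V_j^2\zeta_j)$. Using $(P\zeta)_i\le V_i\zeta_i$ twice and the symmetry of $P$,

$$\sum_i\frac{q_i^2}{V_i}\le\sum_j\frac{(P\zeta)_j}{V_j^2\zeta_j}\le\frac Nv.$$

Hence $N^{-1}\sum_iQ_i\lesssim\Delta^{-2}+(\Delta v)^{-4}\lesssim\rho^4$.

For $p\ge4$, Minkowski's inequality gives $[\|Y\|_4]_p^4\le N^{-1}\sum_i[Y_i]_p^4$ for any random vector $Y$. Lemma 1(ii) now yields $[\|z_M^h-w\|_4]_p\lesssim\rho$. Finally, $|w_i-\zeta_i|\le|\eta_i|$, so (17) completes the proof of (12). ∎

### C. Proof of Theorem 2

Use Example 1 with $\lambda\le1/8$. Here $a=1$, $\beta=\gamma/\alpha$, and $g(z)\ge z^3/3$. Rescaling by $1/\alpha$ affects only constants, so we compare $z=z_M$ with $\zeta=z_{\beta W}$. Implied constants depend only on $\beta$, and not on $\lambda$. We first choose $\lambda$ small and then $\Delta_0$ large.

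Since $\lambda^{1/6}\Delta^{-7/20}\le t\le\Delta^{-1/3}$ and $\varepsilon\le\Delta^{-9/10}$, for large $\Delta$ we have

$$1/\Delta\le\varepsilon\le\lambda\omega t\le\lambda^3t^2\le s^3.\tag{20}$$

Because $N\ge\Delta$, we also have $s^2\le\mu_1\le2s^2$, $t^{4/5}\le\mu_3\le2t^{4/5}$, and $\mu_2\ge1/2$. In particular $\varepsilon\le W\le1$, $\mu_1\ge1/\Delta$, and $\omega\mu_3\ge1/\Delta$.

**Step 1: The graphon.** Let $\zeta_k$ be the value of $\zeta$ on block $k$. These values are at most $\tanh(1+\beta)$, so $g(\zeta_k)\lesssim\zeta_k^3$. They are positive, because small positive constants are subsolutions. From

$$g(\zeta_1)\ge\beta\mu_1\zeta_1,\qquad g(\zeta_2)\ge\beta\varepsilon\mu_1\zeta_1,\qquad g(\zeta_3)\ge\beta\omega\mu_2\zeta_2,$$

we obtain, for a constant $c_1>0$,

$$\zeta_1\gtrsim s,\qquad\zeta_2\gtrsim\lambda^{1/3}t,\qquad\zeta_3\ge2y,\tag{21}$$

where $y=c_1(\lambda^{1/3}\omega t)^{1/3}=c_1\lambda^{7/9}t^{4/5}$. For large $\Delta$, also $\zeta_1\ge2y$.

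**Step 2: Moment bounds in the sample.** Let $\mathcal V_k$ be the set of agents in block $k$, and let $W_{k\ell}$ be the block values of $W$. For $i\in\mathcal V_k$, put

$$X_k=[z_i]_6,\qquad\Phi_{k\ell}=\sum_{j\in\mathcal V_\ell}M_{ij}z_j,\qquad d_{i\ell}=\sum_{j\in\mathcal V_\ell}M_{ij}.$$

Agents in a block are exchangeable, so the laws of these quantities do not depend on $i\in\mathcal V_k$. Equation (5) gives $X_k^3\le3\sum_\ell[\Phi_{k\ell}]_2$. We use the two estimates

$$[\Phi_{k\ell}]_2\le[d_{i\ell}]_2\lesssim W_{k\ell}\mu_\ell+1/\Delta,\tag{22}$$

$$[\Phi_{k\ell}]_2^2\lesssim\frac{\mu_\ell}{\mu_k}\Big(W_{k\ell}\mu_k+\frac1\Delta\Big)\Big(W_{k\ell}\mu_\ell+\frac1\Delta\Big)X_\ell^2.\tag{23}$$

The first follows from $z\le1$ and (8). For the second, Cauchy–Schwarz gives $\Phi_{k\ell}^2\le d_{i\ell}\sum_{j\in\mathcal V_\ell}M_{ij}z_j^2$. Summing over $i\in\mathcal V_k$ and taking expectations, we get for any $j\in\mathcal V_\ell$

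$$\mu_k[\Phi_{k\ell}]_2^2\le\mu_\ell\,\mathbb E\Big(z_j^2\sum_{i\in\mathcal V_k}M_{ij}d_{i\ell}\Big)\le\mu_\ell X_\ell^2\Big[\sum_{i\in\mathcal V_k}M_{ij}d_{i\ell}\Big]_2.$$

Conditionally on the edges at $j$, each $d_{i\ell}$ with $i\ne j$ still satisfies the bound in (22). The last factor is therefore $O((W_{k\ell}\mu_\ell+1/\Delta)[d_{jk}]_2)$, which proves (23).

Apply (22) to $\Phi_{12},\Phi_{13},\Phi_{31},\Phi_{33}$, each of which then has norm $O(\varepsilon)$, and apply (23) to the others. This gives

$$X_1^3\lesssim s^2X_1+\varepsilon,\qquad X_3^3\lesssim\omega X_2+\varepsilon,$$

$$[\Phi_{21}]_2\lesssim\lambda^{1/2}X_1/\Delta,\qquad[\Phi_{22}]_2\lesssim\varepsilon X_2,\qquad[\Phi_{23}]_2\lesssim\omega\mu_3X_3.$$

By (20), $X_1\lesssim s$ and $X_3^3\lesssim\omega(X_2+t)$. Since $\omega^{4/3}\mu_3\lesssim\lambda^{8/3}t^{8/3}$,

$$X_2^3\lesssim t^3+t^2X_2+t^{8/3}(X_2+t)^{1/3}.$$

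It follows that

$$X_2\lesssim t,\qquad[\Phi_{21}]_2\lesssim\lambda^{1/2}t^3,\qquad[\Phi_{22}+\Phi_{23}]_2\lesssim\lambda^{8/3}t^3.$$

**Step 3: The periphery.** An agent $i\in\mathcal V_2$ has a core neighbor with probability at most $n\mu_1\le2\lambda$. Otherwise $\Phi_{21}=0$. Hölder's inequality gives

$$[z_i]_2\lesssim(2\lambda)^{1/3}[\Phi_{21}]_2^{1/3}+[\Phi_{22}+\Phi_{23}]_2^{1/3}\lesssim\lambda^{1/2}t.\tag{24}$$

By (21), this is at most $\zeta_2/20$ for small $\lambda$. With probability at least $9/10$, the average of $z$ over the periphery is then at most $\zeta_2/2$. On this event, $\|z-\zeta\|_1\ge\zeta_2/4\gtrsim\lambda^{1/3}t$.

**Step 4: The hubs.** For $j\in\mathcal V_3$ and $i\in\mathcal V_2$, exchangeability and (20), (22), (24) give

$$\mathbb Ez_j^3\lesssim\frac{\mu_2}{\mu_3}\mathbb E(z_id_{i3})+\varepsilon\lesssim\lambda^{1/2}\omega t.$$

By Markov's inequality,

$$\mathbb P\{z_j>y\}\lesssim\lambda^{1/6},\qquad\mathbb P\{z_i>y\}\le(X_2/y)^6\lesssim\lambda^{-14/3}t^{6/5}.$$

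For small $\lambda$ and then large $\Delta$, the agents of blocks 2 and 3 with opinion above $y$ thus have expected measure at most $\mu_3/20$. Hence $|\{z\le y\}|\ge\mu_2+\mu_3/2$ with probability at least $9/10$. On the other hand, $|\{\zeta<2y\}|\le\mu_2$ by Step 1. On this event, the Lévy distance is at least $\min\{y,\mu_3/2\}$.

Since $t=\lambda^{1/6}n^{-1/6}\Delta^{-1/3}$ and $\lambda$ is now fixed, both claims follow. ∎

### D. Proof of Proposition 2

Constants may depend on the fixed graphon and model parameters. Write $z=z_M$.

*Part 1.* The graphon equilibrium is a constant $\zeta>0$ with $\zeta=\tanh(a\zeta+\beta\zeta/2)$. Put $d=M1$ and $\xi=z-\zeta$. Since $\tanh$ is 1-Lipschitz,

$$|\tanh(a\zeta+d_i\zeta)-\zeta|\le(1+a)|\xi_i|+(M|\xi|)_i.$$

The variable $\Delta d_i/\beta$ is binomial with mean $\Delta/2+O(1)$ and variance of order $\Delta$. By the central limit theorem, the left side has expectation $\gtrsim\Delta^{-1/2}$ for large $\Delta$. The average of the right side over $i$ is at most $(1+a+\|d\|_2)\|\xi\|_2$. Since $[\|d\|_2]_2\lesssim1$, the claim follows by Cauchy–Schwarz.

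*Part 2.* Here $1-a=\beta s>0$. The value $\zeta$ of $z_{\beta W}$ on $[0,s]$ satisfies $g(\zeta)=(1-a)\zeta$, so it is zero.

The fractional part of $sN$ lies in $[1/4,3/4]$ for infinitely many $N$. For such $N$, put $k=\lfloor sN\rfloor$. Agents $1,\dots,k$ form a clique, and so do agents $k+2,\dots,N$. With probability tending to one, agent $k+1$ has $\gtrsim N$ neighbors in each clique. Since $a+\beta(1-s)>1$, a small constant on the larger clique is a subsolution for large $N$. Therefore $z\gtrsim1$ on that clique, and $z_{k+1}\gtrsim1$.

Summing (5) over the smaller clique gives, for a constant $c_2>0$,

$$\sum_{i\le k}g(z_i)\ge\Big(1-a-\frac{2\beta}N\Big)\sum_{i\le k}z_i+c_2.$$

Let $m=\max_{i\le k}z_i\le\tanh(a+\beta)$. The last inequality implies $Nm^3+m\gtrsim1$, so $m\gtrsim N^{-1/3}$. Finally,

$$(1-a)m\le g(m)\le\frac\beta N\Big(1+\sum_{i\le k}z_i\Big).$$

Hence $N^{-1}\sum_{i\le k}z_i\gtrsim N^{-1/3}$ for large $N$. ∎

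### E. Proof of Theorem 3

Constants depend only on $\alpha$ and $\gamma$.

*Part 1.* We may assume $0<\delta\le1$ and, by (11), $a\le4$. Put $K=\beta W$, $K'=\beta W'$, $z=z_K^h$, $w=z_{K'}^h$, and $\xi=z-w$. We prove bounds uniform in $h>0$ and then let $h\downarrow0$. With $\bar K=(K+K')/2$ and $f=(K-K')(z+w)/2$,

$$g(z)-g(w)=\bar K\xi+f,\qquad\|f\|_1\le2\beta\delta.\tag{25}$$

Since $V(z),V(w)\ge0$, (6) implies $|g(z)-g(w)|\ge|\xi|^3/3$. Set

$$t=\max\{\|\xi\|_2,\delta^{3/11}\},\qquad\Omega=\{|f|\le t\},\qquad\psi=\xi\,\mathbb I_\Omega.$$

Then (25) gives $|\xi|^3\lesssim t+|f|$. Consequently,

$$\|\psi\|_\infty\lesssim t^{1/3},\qquad\int_{\Omega^c}|\xi|\lesssim\delta t^{-2/3},\qquad\int_{\Omega^c}\xi^2\lesssim\delta t^{-1/3},\qquad|\Omega^c|\lesssim\delta/t.\tag{26}$$

We have the elementary inequality

$$2\psi(y)\psi(y')\le\psi(y)^2\frac{z(y')}{z(y)}+\psi(y')^2\frac{z(y)}{z(y')}.$$

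Integrating it against $K$ gives $\int\psi K\psi\le\int\psi^2(Kz)/z\le\int V(z)\psi^2$. Likewise, $\int\psi K'\psi\le\int V(w)\psi^2$. Now multiply (25) by $\psi$, integrate, and use the identity

$$(g(z)-g(w))\xi=\tfrac12(V(z)+V(w))\xi^2+\tfrac12(V(z)-V(w))(z^2-w^2).$$

The integral over $\Omega$ of the first term on the right dominates $\int\psi\bar K\psi$. By (6) and (26),

$$\frac16\int_\Omega\xi^4\le\beta\|\psi\|_1\int_{\Omega^c}|\xi|+\|\psi\|_\infty\|f\|_1\lesssim\delta t^{1/3}.$$

Since $\delta\le t$, it follows that

$$\|\xi\|_2^2\lesssim\delta^{1/2}t^{1/6}+\delta t^{-1/3}\lesssim\delta^{1/2}t^{1/6}.$$

Hence $t\lesssim\delta^{3/11}$, which is the first bound. Substituting back gives $\|\xi\|_{L^4(\Omega)}\lesssim\delta^{3/11}$ and $|\Omega^c|\lesssim\delta^{8/11}$. The second bound follows from (7) with $q=4$.

*Part 2.* Use Example 2, with implied constants independent of $\Lambda$. Since $a=1$, $g(\zeta)$ is comparable to $\zeta^3$ for every block value $\zeta$. Let $\zeta_B,\zeta_P,\zeta_H$ be the values of $z_{\beta W}$ on the brokers, the periphery, and the hubs. Then

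$$\zeta_B^3\lesssim\zeta_P,\qquad\zeta_H^3\lesssim t^{7/5}\zeta_P,\qquad\zeta_P^3\lesssim t^{8/3}\zeta_B+t^{11/5}\zeta_H\lesssim t^{8/3}\zeta_P^{1/3}.$$

Thus $\zeta_P\le C_1t$ and $\zeta_H\le C_1t^{4/5}$ for a constant $C_1$.

Under $W'$, the core has opinion $\gtrsim1$. The equations of the other blocks give, in order,

$$\zeta_B'\gtrsim(\Lambda t)^{1/3},\qquad\zeta_P'\gtrsim\Lambda^{1/9}t,\qquad\zeta_H'\gtrsim\Lambda^{1/27}t^{4/5}.$$

Fix $\Lambda$ so large that $\zeta'_P>2C_1t$ and $\zeta_H'>2C_1t^{4/5}$, and put $t=(\delta/\Lambda)^{3/11}$.

Since $W'\ge W$, no opinion decreases, so the mean increases by at least a constant times $t$. Let $\mu_P$ be the measure of the periphery and $y=C_1t^{4/5}$. For small $t$,

$$|\{z_{\beta W}\le y\}|\ge\mu_P+t^{4/5},\qquad|\{z_{\beta W'}\le2y\}|\le\mu_P.$$

The Lévy distance is therefore at least $\min\{y,t^{4/5}\}\gtrsim t^{4/5}$. As $\Lambda$ is fixed, both claims follow. ∎

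## REFERENCES

[1] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Trans. Automat. Control*, vol. 68, 2023.

[2] Y. Xing, A. Bizyaeva, and K. H. Johansson, "Behavior of nonlinear opinion dynamics over large networks," arXiv:2609.14086, 2026.

[3] M. Avella-Medina, F. Parise, M. T. Schaub, and S. Segarra, "Centrality measures for graphons: Accounting for uncertainty in networks," *IEEE Trans. Netw. Sci. Eng.*, vol. 7, 2020.

[4] Y. Xing, A. Bizyaeva, M. T. Schaub, and K. H. Johansson, "Nonlinear opinion dynamics over graphons," arXiv:2612.16030, 2026.

[5] J. J. Bramburger, M. Holzer, and J. Williams, "Persistence of steady-states for dynamical systems on large networks," arXiv:2402.09276, 2024.

[6] J. Bramburger and M. Holzer, "Capturing the critical coupling of large random Kuramoto networks with graphons," arXiv:2503.01589, 2025.

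[7] P. Dionigi and D. Keliger, "The effects of initial conditions on the accuracy of mean-field approximations of Markov processes on large random graphs," arXiv:2506.12872, 2025.

[8] B. Bollobás, S. Janson, and O. Riordan, "The cut metric, random graphs, and branching processes," *J. Stat. Phys.*, vol. 140, 2010.

[9] H. L. Smith, "Cooperative systems of differential equations with concave nonlinearities," *Nonlinear Anal.*, vol. 10, 1986.

[10] H. Brezis and L. Oswald, "Remarks on sublinear elliptic equations," *Nonlinear Anal.*, vol. 10, 1986.

[11] J. I. Díaz and J. E. Saá, "Existence et unicité de solutions positives pour certaines équations elliptiques quasilinéaires," *C. R. Acad. Sci. Paris Sér. I*, vol. 305, 1987.

[12] M. Krivelevich and B. Sudakov, "The largest eigenvalue of sparse random graphs," *Combin. Probab. Comput.*, vol. 12, 2003.

[13] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.

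[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
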